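\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem*{informal}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Rand}{\mathsf{Rand}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Mfull}{\mathcal{M}_{\mathrm{full}}}
\newcommand{\Mseq}{\mathcal{M}_{\mathrm{seq}}}
\newcommand{\Mnon}{\mathcal{M}_{\mathrm{non}}}

\title{Tight High-Probability Bounds for Interactive Mean Estimation\\ Under Heterogeneous Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
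\maketitle

\begin{abstract}
We determine, up to absolute constants, the smallest error that an interactive locally private protocol can guarantee with probability $1-\beta$ when estimating the mean of a distribution on a $d$-dimensional Euclidean ball. The result holds in every dimension, for every $\beta\le10^{-3}$, and for every list of user-specific privacy budgets, large or small. The lower bound applies to fully interactive protocols. It is attained by an error-feedback protocol in which each user speaks once. Interaction brings no gain if the budgets are equal, if they are all at most one, or if $\beta$ is constant. In general it is necessary: with just two budget values, the optimal squared error can be $\Theta(1/d)$ while every non-interactive protocol incurs $\Omega(d^{-2/3}/\log d)$.
\end{abstract}

\section{Introduction}

Averaging bounded vectors is a basic task in local differential privacy (LDP). Its standard solution takes one round: each user releases a noisy unbiased copy of their vector, and the server averages the copies \cite{DJW,BDFKR,AFT}.

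Aliakbarpour, Fallah, Roy and Stevens \cite{AFRS} analyzed this solution when user $i$ has a personal budget $\eps_i$ and the guarantee may fail only with probability $\beta$. If all $\eps_i\le1$, their weighted average has squared error
\begin{equation}\label{eq:afrs}
O\left(\frac{d+\log(1/\beta)}{\sum_i\eps_i^2}\right)
\end{equation}
on the unit ball. We ask how far one can go when the budgets are unrestricted and the server may interact with the users. Two new effects appear.

\begin{enumerate}
\item \emph{The most informative users can be unlucky.} In high dimension, one user with a large budget is worth many users with budget one. However, $k$ such users all miss a subpopulation of mass about $\log(1/\beta)/k$ with probability more than $\beta$. The remaining users must then make up for them.
\item \emph{Feedback makes the repair cheaper.} If the server can roughly describe what was missed, the users outside that subpopulation can stay silent most of the time. This removes most of the privacy noise.
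\end{enumerate}

We show that these two effects, together with the one-dimensional cost of confidence, account for the optimal error in every parameter regime.

\subsection{Problem Formulation}

Users $1,\dots,n$ hold i.i.d.\ points $X_i$ from an unknown distribution $P$ on the Euclidean ball $\mathbb B^d(r)$. The server wants to estimate $\theta=\E X_1$. The budgets are public and sorted, so that $\eps_1\ge\dots\ge\eps_n>0$.

\begin{definition}[Interactive LDP \cite{KLNRS,DR,JMNR}]
A protocol has finitely many rounds and may use public coins. In each round the server selects some users. Each of them sends a message whose law depends on their own point and on the transcript so far. The protocol is \emph{private} if, for every $i$, changing $X_i$ changes the probability of any set of transcripts by a factor of at most $e^{\eps_i}$. A general protocol is called \emph{fully interactive}. It is \emph{sequentially interactive} if each user speaks at most once, and \emph{non-interactive} if it has one round.
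\end{definition}

\subsection{Our Contributions}

\paragraph{The Optimal Interactive Error.}
Let
\[
L=\log\frac1\beta,\qquad B=\sum_{i=1}^n\min\{\eps_i^2,1\},\qquad
I_i(p)=\min\Big\{d,\ \log\big(1+p\,(e^{\eps_i}+e^{-\eps_i}-2)\big)\Big\},
\]
and define
\begin{equation}\label{eq:R}
R=\frac LB+\sup_{0<p\le1}\ \min\left\{p^2,\ \frac{p\,d}{\sum_{i>L/p}I_i(p)}\right\}.
\end{equation}
The last fraction is $+\infty$ if its sum is empty.

\begin{informal}[Informal version of Theorems~\ref{thm:upper} and~\ref{thm:lower}]
For all budgets, the best squared error that holds with probability $1-\beta$ is $\Theta(r^2\min\{1,R\})$, for both sequentially and fully interactive protocols.
\end{informal}

In \eqref{eq:R}, $p$ stands for the mass of a subpopulation that the first $L/p$ users may miss. The quantity $pI_i(p)$ measures how much user $i$ can reveal about its mean. The main work is the upper bound, in which the server steers its running estimate using a noisy pilot estimate.

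\paragraph{How Far the Bound \eqref{eq:afrs} Extends.}
If all $\eps_i\le1$, then $I_i(p)\asymp p\eps_i^2$. Taking $p=1$ for a lower bound, and splitting at $p=2L/B$ for an upper bound, gives $\min\{1,R\}\asymp\min\{1,(d+L)/B\}$. So no amount of interaction improves \eqref{eq:afrs}. The lower bound of \cite{AFRS} has $\min\{d/B,1/\sqrt B\}$ in place of $d/B$, and our theorem removes that loss.

For larger budgets, dimension and confidence no longer contribute additively. Take $\sqrt d$ users with budget $d$, another $d$ users with budget $1$, and $L=\sqrt d$. The squared error at constant confidence and the one-dimensional term $L/B$ are both $O(d^{-1/2})$ on the unit ball. Yet $p=1$ gives $R\ge1$.

\paragraph{The Value of Interaction.}
One round does not suffice to attain \eqref{eq:R}.

\begin{informal}[Informal version of Proposition~\ref{prop:nogain} and Theorem~\ref{thm:sep}]
Interaction reduces the optimal squared error by a factor of at most $O(L)$. For some budgets and confidence levels, it reduces it by a factor of $\Omega(\sqrt L/\log L)=\Omega(d^{1/3}/\log d)$.
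\end{informal}

\subsection{Minimax Quantiles}

As in \cite{AFRS}, we measure error by the minimax quantiles of Ma, Verchand and Samworth \cite{MVS}.

\begin{definition}
Let $\Mfull$ be the infimum of those $t\ge0$ for which some private, fully interactive protocol outputs an estimate $\hat\theta$ satisfying
\[
\Pr\big[\|\hat\theta-\theta(P)\|^2>t\big]\le\beta\qquad\text{for every $P$ on $\mathbb B^d(r)$.}
\]
Define $\Mseq$ and $\Mnon$ in the same way for sequentially interactive and non-interactive protocols. Thus $\Mfull\le\Mseq\le\Mnon$.
\end{definition}

\subsection{Notation}

Norms are Euclidean and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants. We write
\[
b_i=\min\{\eps_i^2,1\},\qquad \Gamma_i=e^{\eps_i}+e^{-\eps_i}-2,\qquad \lambda(\ell)=\min\{\ell^2,\ell\}.
\]
By scaling, all algorithms and proofs take $r=1$.

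\subsection{Related Works}

The closest work is \cite{AFRS}. Earlier bounds for heterogeneous budgets, such as those of Fallah et al.\ \cite{FMMO}, hold in expectation. Bongole et al.\ develop quantile and conditional value-at-risk lower bounds for interactive private problems \cite{BZOSa,BZOSb}. Their applications to heterogeneous LDP mean estimation are one-dimensional.

For a common budget of any size, the expected error is known \cite{DJW,BDFKR,DR}, and a non-interactive protocol is optimal up to constants. Lowy et al.\ \cite{LLHR} prove the same for a mixture of public users and users with a common budget $\eps\le1$. Interaction is known to help in learning \cite{KLNRS,DF} and in estimating quadratic functionals \cite{BRS}. For sparse means it saves a logarithmic factor \cite{ACST}. Our separation is polynomial and places no structural assumption on the mean.

We use several existing ideas. Our randomizer is a variant of PrivUnitG \cite{BDFKR,AFT}. Correcting the receiver's current error goes back to Schalkwijk and Kailath \cite{SK}, and the linear part of our feedback rule is that of the self-balancing walk of Alweiss, Liu and Sawhney \cite{ALS}. The asymmetric rule for staying silent resembles optimized unary encoding \cite{WBLJ}. Our interactive lower bound follows the Fisher information method of Barnes, Chen and \"Ozg\"ur \cite{BCO}, refined for a rare mixture component. Components that the sample misses are a standard device in deviation lower bounds \cite{DLLO}, as is hypercontractivity in lower bounds for one-way communication \cite{GKKRW}.

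\section{Interactive Mean Estimation}\label{sec:int}

This section describes the protocol and states the matching bounds. Full proofs are in Appendix~\ref{app:int}.

\subsection{Upper Bounds}

All reports use Algorithm~\ref{alg:rand}. It is $\ell$-LDP and unbiased, and its noise is subgaussian with variance proxy $C/\lambda(\ell)$ (Lemma~\ref{lem:rand}).

\begin{algorithm}[ht]
\caption{The Local Randomizer $\Rand_\ell(x)$, for $\|x\|\le1$ and $\ell>0$}\label{alg:rand}
\begin{algorithmic}[1]
\State Let $\bar x=(x,\sqrt{1-\|x\|^2})$, and let $\gamma\ge0$ satisfy $\Pr[N(0,1)\ge\gamma]=1/(1+e^{\ell/2})$.
\State With probability $e^{-\ell/2}$, draw $\xi\sim N(0,1)$. Otherwise draw $\xi\sim N(0,1)$ conditioned on $\xi\ge\gamma$.
\State Draw an independent standard Gaussian vector $Z\in\mathbb R^{d+1}$.
\State Output the first $d$ coordinates of $\big(Z+(\xi-\ip Z{\bar x})\,\bar x\big)/\E\xi$.
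\end{algorithmic}
\end{algorithm}

\paragraph{Parameters.}
Let $\eta\le1/200$ be a small enough absolute constant. Put
\[
K=18/\eta,\qquad \alpha=K\sqrt R,\qquad T=\lceil1/(\eta\alpha^2)\rceil .
\]
The target error is $\alpha$, and $T$ is the number of feedback rounds. The remaining parameters are needed only when $\alpha\le1$ and $L\le d$. Define masses, thresholds and \emph{capacities} by
\[
p_j=4^{-j}\min\{1,\alpha^2L\},\qquad \tau_j=\frac{\alpha^2}{p_j},\qquad
c_i(p)=\min\left\{\frac pL,\ \frac{\alpha^2I_i(p)}{p\,d}\right\}.
\]
Thus $\tau_0=\max\{\alpha^2,1/L\}$. Let $J$ be the first $j\ge0$ at which the users with $c_i(p_j)\le4\alpha/L$ have total capacity $\sum c_i(p_j)\ge K/2$. For $j<J$, let
\[
S_j=\{i:c_i(p_j)>4\alpha/L\},\qquad A_j=[-\tau_{j+1},-\tau_j).
\]
At the last level, let $S_J=\{i:c_i(p_J)\le4\alpha/L\}$ and $A_J=(-\infty,-\tau_J)$. For $i\in S_j$, put
\[
I_{ij}=I_i(p_j),\qquad \ell_{ij}=\min\big\{\eps_i,\max\{1,I_{ij}/2\}\big\},\qquad \pi_{ij}=e^{\ell_{ij}-\eps_i}.
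\]

Round $t\in\{1,\dots,T\}$ has a \emph{base group} $G_t$ and \emph{correction groups} $G_{t,0},\dots,G_{t,J}$:
\[
G_t=\{i:i\equiv3t-1\bmod 3T\},\qquad G_{t,j}=\{i\in S_j:i\equiv3t\bmod 3T\}.
\]
The correction groups of a round may overlap. On $G_t$ use weights $w_i\propto c_i(1)$, and on $G_{t,j}$ use weights $w_{ij}\propto c_i(p_j)$. In each group the weights are normalized to sum to $1/T$. Lemma~\ref{lem:param} shows that all of this is well defined.

\begin{algorithm}[ht]
\caption{Error-Feedback Mean Estimation Under Heterogeneous LDP}\label{alg:main}
\begin{algorithmic}[1]
\State If $\alpha>1$, output $0$ and stop.
\State Each user $i\equiv1\bmod3$ sends $\Rand_{\eps_i}(X_i)$. The \emph{pilot} $\tilde\theta$ is the average of these reports, with weights proportional to $b_i$.
\State If $L>d$, output $\tilde\theta$ and stop. Otherwise set $u_0=0$.
\For{$t=1,\dots,T$}
\State The server announces $u_{t-1}$. Each user $i$ of this round computes $z_i=\ip{u_{t-1}}{X_i}$.
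\For{$i\in G_t$}
\State Let $h_i$ be $z_i/\tau_0$ clipped to $[-1,1]$. Send $Y_i=2\,\Rand_{\eps_i}\big((1-h_i)X_i/2\big)$.
\EndFor
\For{$i\in\bigcup_jG_{t,j}$}
\State Draw at most one label from $\{j:i\in S_j\}$. Label $j$ has probability $1/2$ if $z_i\in A_j$, and probability $\pi_{ij}/2$ otherwise.
\State If the label is $j$ and $z_i\in A_j$, send $j$ and $Y_i=\Rand_{\ell_{ij}}(X_i)$. \Comment{genuine report}
\State If the label is $j$ and $z_i\notin A_j$, send $j$ and $Y_i=\Rand_{\ell_{ij}}(0)$. \Comment{dummy report}
\State If no label was drawn, send $\bot$.
\EndFor
\State $u_t\gets u_{t-1}-\tilde\theta/T+\sum_{i\in G_t}w_iY_i+8\sum_{j}\sum_{i\in G_{t,j}\text{ with label }j}w_{ij}Y_i$.
\EndFor
\State Output $\hat\theta=\tilde\theta+u_T$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For all $d$, $n$ and $r$, all budgets, and all $\beta\in(0,1/e]$,
\[
\Mseq\le C\,r^2\min\{1,R\}.
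\]
The bound is attained by Algorithm~\ref{alg:main}.
\end{theorem}

\begin{proof}[Proof Sketch]
The pilot can be far from $\theta$, at distance about $\alpha\sqrt{d/L}$. However, Gaussian concentration splits its error into a vector of norm at most $\alpha$ and a vector that is almost orthogonal to a random data point. So $z_i$ is a good proxy for the inner product of $X_i$ with the true running error $\Delta_{t-1}$.

Base users shrink their point if it would increase that error, and enlarge it otherwise. This offsets the sampling fluctuations of all points with $z\ge-\tau_0$. A point with $z<-\tau_0$ comes from a part of the population that has been under-counted, and the base users may go on missing it. The correction group with $z\in A_j$ is large enough not to miss it. Genuine reports add privacy noise, but each one also moves the error towards zero by enough to pay for that noise. Dummy reports are rare enough to cost only $O(\alpha^2)$ in total.

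Formally, we show that the expectation of $(\alpha^2+\|\Delta_t\|^2)^L$ grows by a factor of at most $e^{CL/T}$ per round. Markov's inequality then gives the theorem.
\end{proof}

\subsection{Lower Bounds}

The hard distributions put mass $1-p/4$ at the origin and spread the rest over a biased hypercube. With probability at least $\beta^{1/3}$, the first $L/p$ users all hold the origin. We condition on this event and bound the Fisher information that the other users can supply about the bias.

\begin{theorem}\label{thm:lower}
For all $d$, $n$ and $r$, all budgets, and all $\beta\in(0,10^{-3}]$,
\[
\Mfull\ge c\,r^2\min\{1,R\}.
\]
\end{theorem}

\section{The Value of Interaction}\label{sec:non}

We now compare the rate \eqref{eq:R} with what one round can achieve. Proofs are in Appendix~\ref{app:non}.

\subsection{Upper Bounds}

A weighted average shows that a large gain from interaction needs unequal budgets, some budgets above one, and a small $\beta$.

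\begin{proposition}\label{prop:nogain}
Let $\beta\le10^{-3}$. Then $\Mnon\le CL\,\Mfull$. If the budgets are all equal, or all at most $1$, then $\Mnon\le C\,\Mfull$.
\end{proposition}

\subsection{Lower Bounds}

In the next theorem, the hard subpopulation is only weakly correlated with an unknown direction. Without feedback, users cannot tell whether they belong to it.

\begin{theorem}\label{thm:sep}
Let $m\ge4$ be an integer, and let $d=m^3$, $r=1$ and $\beta=e^{-m^2}$. Suppose that $d$ users have budget $d$ and that the other $m^5$ users have budget $\log d$. Then
\[
\Mseq\asymp\Mfull\asymp\frac1d,\qquad\text{whereas}\qquad \Mnon\ge\frac1{256\,d^{2/3}\log d}.
\]
\end{theorem}

\section{Conclusion}

Formula \eqref{eq:R} settles interactive high-probability mean estimation on the Euclidean ball, up to constants, for arbitrary budgets. It confirms that the estimator of \cite{AFRS} is optimal in its own regime, even against fully interactive protocols. Outside that regime, every one-round protocol can be polynomially worse than the optimum.

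Our protocol uses $O(1+1/R)$ rounds, while Theorem~\ref{thm:sep} only excludes a single round. We do not know how many rounds are needed. It is also natural to ask whether the same feedback can be run along the iterates of a stochastic optimization method.

\appendix

\section{Background Results}

We use the following elementary bounds without comment. Always $\eps_i^2\le\Gamma_i\le e^{\eps_i}-1$. If $\eps_i\le1$, then $\Gamma_i\le2\eps_i^2$, and so $p\eps_i^2/2\le I_i(p)\le2p\eps_i^2$. If $\eps_i\ge1$, then $e^{\eps_i}\le3\Gamma_i$. In particular $I_i(p)\le\min\{\eps_i,2\lambda(\eps_i)\}$. The quantity $I_i(p)$ is nonincreasing in $i$. It is nondecreasing and concave in $p$, so $I_i(p)\ge pI_i(1)$.

\subsection{Subgaussian Random Vectors}

A random vector $N\in\mathbb R^d$ has \emph{variance proxy} $\sigma^2$ if $\E e^{\ip aN}\le e^{\sigma^2\|a\|^2/2}$ for all $a$. Variance proxies add over independent sums.

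\begin{fact}\label{f:subg}
Let $N$ have variance proxy $\sigma^2$ under a law $Q_0$.
\begin{enumerate}
\item[(a)] If $0\le s\sigma^2\le1/4$, then $\E e^{s\|N\|^2}\le(1-2s\sigma^2)^{-d/2}\le e^{2sd\sigma^2}$.
\item[(b)] For any other law $Q$, $\|\E_QN\|^2\le2\sigma^2\,\KL(Q\|Q_0)$.
\end{enumerate}
\end{fact}

Part (a) follows by averaging the definition over a Gaussian $a$. Part (b) is the transportation lemma \cite[Ch.~4]{BLM}, applied in each direction.

\begin{fact}[Gaussian isoperimetry {\cite[Ch.~10]{BLM}}]\label{f:iso}
Let $g$ have i.i.d.\ $N(0,\sigma^2)$ coordinates, and let $\Pr[g\in\mathcal V]\ge1/2$. Then $\Pr[\operatorname{dist}(g,\mathcal V)>\sigma s]\le e^{-s^2/2}$ for $s\ge0$.
\end{fact}

\begin{fact}[\cite{PS}]\label{f:ps}
Independent centered vectors $V_i$ in a Hilbert space satisfy $\E\cosh(a\|\sum_iV_i\|)\le\prod_i\E(e^{a\|V_i\|}-a\|V_i\|)$ for $a>0$. Consequently, if $\E e^{\|V_i\|^2/s_i^2}\le2$ for all $i$, then $\Pr[\|\sum_iV_i\|>s]\le2\exp(-cs^2/\sum_is_i^2)$.
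\end{fact}

\subsection{Lower Bound Techniques}

\begin{fact}[Factorization; see {\cite[eq.~(10)]{BCO}}]\label{f:rect}
Restrict the data of a private protocol to a finite set. Given $x_1,\dots,x_n$, the transcript $\omega$ has a density $\prod_iq_i(x_i,\omega)$ with respect to a fixed measure, where $0<q_i(x,\omega)\le e^{\eps_i}q_i(x',\omega)$ for all $x,x'$.
\end{fact}

This is the chain rule, with the factors grouped by speaker. For independent $X_i\sim P_i$, the density becomes $\prod_iq_i(P_i,\omega)$, where $q_i(P,\omega)=\E_{X\sim P}\,q_i(X,\omega)$.

\begin{fact}[Van Trees \cite{GL}; see {\cite[eqs.~(2)--(3)]{BCO}}]\label{f:vt}
Consider a smooth model indexed by $\mu\in[-s,s]^d$ whose Fisher information matrix has trace at most $F$. There is a prior under which every estimator satisfies $\E\|\hat\mu-\mu\|^2\ge d^2/(F+\pi^2d/s^2)$.
\end{fact}

\begin{fact}[Bretagnolle--Huber {\cite[Ch.~2]{Tsy}}]\label{f:bh}
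Every test between $Q$ and $Q'$ errs with probability at least $\frac14e^{-\KL(Q\|Q')}$ under one of them.
\end{fact}

\begin{fact}[Fano \cite{DW}]\label{f:fano}
Let $\nu$ be uniform on $\{\pm1\}^d$, and let $\hat\nu\in\{\pm1\}^d$ have mutual information at most $H$ with $\nu$. Then $\hat\nu$ and $\nu$ differ in at most $d/4$ coordinates with probability at most $8(H+\log2)/d$.
\end{fact}

Here we used that a Hamming ball of radius $d/4$ has measure at most $e^{-d/8}$.

\begin{fact}[Hypercontractivity {\cite[Ch.~9]{OD}}]\label{f:hyp}
For $f:\{\pm1\}^d\to\mathbb R$ and $s\in[0,1]$, let $T_sf(\nu)$ be the mean of $f$ under the product law with mean $s\nu$. Then $\|T_sf\|_{L^2}\le\|f\|_{L^{1+s^2}}$ under the uniform measure.
\end{fact}

\section{Missing Proofs from Section~\ref{sec:int}}\label{app:int}

\subsection{Proof of Theorem~\ref{thm:upper}}

Until the final step of this proof, the constants $c,C$ do not depend on $\eta$. We first analyze the randomizer and weighted averages of its outputs.

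\begin{lemma}\label{lem:rand}
In Algorithm~\ref{alg:rand}, $(\E\xi)^2\ge c\lambda(\ell)$, and $\xi-\E\xi$ has variance proxy $C$. The randomizer is $\ell$-LDP, and $\Rand_\ell(x)-x$ is centered with variance proxy $C/\lambda(\ell)$.
\end{lemma}

\begin{proof}
The vector $W=Z+(\xi-\ip Z{\bar x})\bar x$ has component $\xi$ along $\bar x$, and an independent standard Gaussian component orthogonal to $\bar x$. Its density relative to the standard Gaussian is $e^{\ell/2}$ where $\ip W{\bar x}\ge\gamma$, and $e^{-\ell/2}$ elsewhere. This proves privacy. Also $\E W=(\E\xi)\bar x$.

Gaussian tail bounds give $\gamma^2\le\ell$, and $\gamma^2/\ell\to1$ as $\ell\to\infty$. Therefore
\[
\E\xi\ge(1-e^{-\ell/2})\max\{\gamma,\sqrt{2/\pi}\}\ge c\sqrt{\lambda(\ell)}.
\]
For $s\ge0$, we have $\Pr[\xi>\gamma+s]\le e^{-s^2/2}$ and
\[
\Pr[\xi<\gamma-s]\le e^{-\gamma^2/2-(s-\gamma)_+^2/2}\le e^{-s^2/4}.
\]
Hence $\xi-\E\xi$ has variance proxy $C$, and so does $W-\E W$. Dividing by $\E\xi$ finishes the proof.
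\end{proof}

\begin{lemma}\label{lem:avg}
For fixed weights $a_i\ge0$ summing to $1$, one can write $\sum_ia_i\Rand_{\eps_i}(X_i)-\theta=g+g'$. Here $g$ has i.i.d.\ $N(0,\sigma_0^2)$ coordinates with $\sigma_0^2\le C\sum_ia_i^2/\lambda(\eps_i)$, and $\|g'\|^2\le CL\sum_ia_i^2/b_i$ with probability at least $1-\beta/4$.
\end{lemma}

\begin{proof}
Let $Z_i'$ be the first $d$ coordinates of user $i$'s vector $Z_i$, and let $g=\sum_ia_iZ_i'/\E\xi_i$. The vectors $V_i=\Rand_{\eps_i}(X_i)-\theta-Z_i'/\E\xi_i$ are independent and centered, and
\[
\|V_i\|\le2+\frac{|\xi_i-\E\xi_i|+|\ip{Z_i}{\bar X_i}|}{\E\xi_i}.
\]
Since $\lambda(\eps_i)\ge b_i$, Lemma~\ref{lem:rand} gives $\E e^{b_i\|V_i\|^2/C}\le2$. Apply Fact~\ref{f:ps} to $g'=\sum_ia_iV_i$.
\end{proof}

The pilot users have $\sum b_i\ge B/3$, because the budgets are sorted. So for the pilot, $\sigma_0^2\le C/B$, and $\|g'\|^2\le CL/B$ with probability $1-\beta/4$.

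If $\alpha>1$, the output $0$ has squared error at most $1\le K^2\min\{1,R\}$. If $\alpha\le1$ and $L>d$, the pilot has squared error at most $C(d+L)/B\le CR$ with probability $1-\beta$. From now on assume
\[
\alpha\le1,\qquad 1\le L\le d.
\]
Write $\rho(s)=\tau_0(\cosh(s/\tau_0)-1)$, and let $X\sim P$ be a fresh point.

\begin{lemma}[The pilot]\label{lem:pilot}
With probability at least $1-\beta/2$, we have $\tilde\theta=\theta'+v$, where $\|\theta'-\theta\|\le\alpha$ and $\E_X\,\rho(\ip vX)\le2\alpha^2$. For fixed $P$, the vectors $\theta'$ and $v$ depend only on the data and coins of the pilot users.
\end{lemma}

\begin{proof}
We have $L/B\le\alpha^2/K^2$. So for small $\eta$, $\sigma_0^2\le\alpha^2/L\le\tau_0^2$. Therefore
\[
\E_g\E_X\,\rho(\ip gX)\le\tau_0\big(e^{\sigma_0^2/(2\tau_0^2)}-1\big)\le\sigma_0^2/\tau_0\le\alpha^2 .
\]
By Markov's inequality, $g$ lies in the closed convex set $\mathcal V=\{v:\E_X\rho(\ip vX)\le2\alpha^2\}$ with probability at least $1/2$. Let $v$ be the projection of $g$ onto $\mathcal V$, and let $\theta'=\tilde\theta-v$. By Fact~\ref{f:iso} and Lemma~\ref{lem:avg}, with probability $1-\beta/2$,
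\[
\|\theta'-\theta\|\le\|g-v\|+\|g'\|\le C\sqrt{L/B}\le\alpha.\qedhere
\]
\end{proof}

The next lemma is the only place where the supremum in \eqref{eq:R} is used. Write $\lambda_{ij}=\lambda(\ell_{ij})$.

\begin{lemma}[The parameters]\label{lem:param}
The level $J$ exists, all groups are nonempty, and the following hold.
\begin{enumerate}
\item[(a)] $\tau_J\le1$, and $I_{ij}\ge4^{J-j+1}$ for $j<J$ and $i\in S_j$.
\item[(b)] $w_i\le\eta\alpha^2/(L\tau_0)$, \ $w_{ij}\le\eta\alpha^2/(L\tau_j)$, \ and $w_{iJ}\le4\eta\alpha/L$.
\item[(c)] $dw_i/\lambda(\eps_i)\le2\eta\alpha^2$, \ $dw_{ij}/\lambda_{ij}\le2\eta\tau_j$, \ and $\pi_{ij}\,dw_{ij}/\lambda_{ij}\le8\eta\alpha^2e^{-I_{ij}/2}$.
\item[(d)] Algorithm~\ref{alg:main} is well defined, sequentially interactive and private.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:cap}
\sum_ic_i(p)\ge K\qquad\text{for all }p\in[\alpha,1]\cup\{p_0\}.
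\end{equation}
Let $p\in[\alpha,1]$ and $p'=p/K\ge\sqrt R$. The supremum in \eqref{eq:R} is less than $R\le p'^2$. Hence $\sum_{i>L/p'}I_i(p')\ge p'd/R$, and
\[
\sum_{i>KL/p}\frac{\alpha^2I_i(p)}{pd}\ge\frac{\alpha^2}{KR}=K .
\]
If every term of this sum is at most $p/L$, then \eqref{eq:cap} follows. Otherwise, by monotonicity in $i$, more than $KL/p$ users have $c_i(p)=p/L$, and \eqref{eq:cap} follows again. For $p_0$, note that $c_i(1)\le\min\{1/L,\alpha^2\}=p_0/L$ and $I_i(p_0)/p_0\ge I_i(1)$. So $c_i(p_0)\ge c_i(1)$.

\emph{(a)} Let $j^*$ be the first index with $p_{j^*}\le4\alpha$. Either $j^*=0$ or $p_{j^*}>\alpha$, so \eqref{eq:cap} applies to $p_0,\dots,p_{j^*}$, and $\tau_{j^*}\le1$. Every user has $c_i(p_{j^*})\le4\alpha/L$, so $J\le j^*$. For $j<J$ we have $p_j>4^{J-j}\alpha$. If also $i\in S_j$, then $I_{ij}>4p_jd/(\alpha L)\ge4^{J-j+1}$.

\emph{(b)} Each $S_j$ is an interval of indices. By \eqref{eq:cap} and the definition of $J$, its total capacity is at least $K/2$. The capacities are nonincreasing in $i$ and at most $p_0/L\le\alpha^2$. So their sums over two residue classes modulo $3T$ differ by at most $\alpha^2\le2/(\eta T)$. Every $G_{t,j}$ therefore has total capacity at least
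\[
\frac K{6T}-\frac2{\eta T}=\frac1{\eta T}.
\]
The same argument applies to $G_t$. Thus $w_i\le\eta c_i(1)$ and $w_{ij}\le\eta c_i(p_j)$, which gives (b).

\emph{(c)} We have just shown that $dw_i\le\eta\alpha^2I_i(1)$ and $dw_{ij}\le\eta\tau_jI_{ij}$. The first two claims follow from $I_i(1)\le2\lambda(\eps_i)$ and $I_{ij}\le2\lambda_{ij}$. For the third, drop the subscripts. It suffices to show $\pi I/\lambda\le8pe^{-I/2}$.

If $\eps\le1$, then $\pi=1$, $\lambda=\eps^2$ and $I\le2p\eps^2\le2$, so this holds. If $\eps>1$, then $e^I-1\le pe^\eps$ gives $\pi\le pe^\ell/(e^I-1)$. For $I\le2$, we have $\ell=\lambda=1$, and $\pi I/\lambda\le ep$. For $I>2$, we have $\ell=\lambda=I/2$, and $\pi I/\lambda\le3pe^{-I/2}$. Both bounds suffice.

\emph{(d)} Each user speaks at most once. Pilot and base users are private by Lemma~\ref{lem:rand}. For a correction user, the likelihood ratio of an output with label $j$ is at most $e^{\ell_{ij}}/\pi_{ij}=e^{\eps_i}$. It remains to check the output $\bot$.

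If $i$ lies in just one set $S_j$, the ratio for $\bot$ is at most $2-\pi_{ij}\le1/\pi_{ij}\le e^{\eps_i}$. Suppose $i$ lies in $k\ge2$ sets. By (a), $\eps_i\ge4^k$, so $\ell_{ij}\le\eps_i/2$ and $\sum_j\pi_{ij}\le ke^{-\eps_i/2}\le1/2$. The intervals $A_j$ are disjoint, so the label probabilities sum to at most $3/4$. The ratio for $\bot$ is then at most $4\le e^{\eps_i}$.
\end{proof}

The effect of the feedback is captured by one scalar inequality. For $a>0$, let $F_a(x)=(e^{ax}-1)/a$. This function is nondecreasing in both $a$ and $x$.

\begin{lemma}[The feedback inequality]\label{lem:scalar}
Let $y,z\in\mathbb R$, and let $h$ be $z/\tau_0$ clipped to $[-1,1]$. Suppose that $0<a\le2\eta/\tau_0$, that $0<a_j\le2\eta/\tau_j$ for all $j\le J$, and that $a_J|y|\le4\eta$. Then
\[
F_a\big((1-h)y\big)+\frac12\sum_{j=0}^J\ind{z\in A_j}\,F_{a_j}(8y+\tau_j)\ \le\ y+C\rho(y-z).
\]
\end{lemma}

\begin{proof}
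Put $\zeta=y-z$. At most one indicator is nonzero.

Suppose first that $|\zeta|\ge\frac12\max\{|z|,\tau_0\}$. Then $|y|\le3|\zeta|$, and $\tau_j\le2|\zeta|$ if $z\in A_j$. So each relevant argument of $F$ is at most $26|\zeta|$. Since $F_a(x)\le xe^{ax}$ for $x\ge0$, the left side minus $y$ is at most $42|\zeta|e^{|\zeta|/(2\tau_0)}$. This is at most $C\rho(\zeta)$, because $|\zeta|\ge\tau_0/2$.

Now suppose that $|\zeta|<\frac12\max\{|z|,\tau_0\}$. There are three cases.

\emph{Case $z>\tau_0$.} The left side is $0$, and $y>0$.

\emph{Case $|z|\le\tau_0$.} Here $x=(1-z/\tau_0)y$ satisfies $|x|\le2|y|\le3\tau_0$, so $|ax|\le1$. Using $zy\ge(y^2-\zeta^2)/2$, we get
\[
F_a(x)\le x+ax^2\le y-\frac{zy}{\tau_0}+\frac{8\eta y^2}{\tau_0}\le y+\frac{\zeta^2}{2\tau_0}\le y+\rho(\zeta).
\]

\emph{Case $z\in A_j$.} Here $y<z/2<-\tau_j/2$. So the first term is negative, and $8y+\tau_j\le6y$. We also have $6a_j|y|\le1$: for $j<J$ because $|y|\le\frac32|z|\le6\tau_j$, and for $j=J$ by assumption. Since $e^s-1\le s/2$ on $[-1,0]$, we get $\frac12F_{a_j}(6y)\le\frac32y\le y$.
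\end{proof}

Condition on the data and coins of the pilot users, and assume that the event of Lemma~\ref{lem:pilot} holds. Define
\[
\Delta_t=u_t+\frac tT\,v,\qquad \Psi_t=\alpha^2+\|\Delta_t\|^2 .
\]
Then $\Delta_0=0$ and $\Delta_T=\hat\theta-\theta'$.

\begin{lemma}[One round]\label{lem:step}
Conditionally on everything before round $t$, $\ \E(\Psi_t/\Psi_{t-1})^L\le e^{CL/T}$.
\end{lemma}

\begin{proof}
Write $\Delta=\Delta_{t-1}$ and $\kappa=2L/\Psi_{t-1}$. Then
\begin{equation}\label{eq:kappa}
\kappa\alpha^2\le2L,\qquad \kappa\|\Delta\|\le L/\alpha,\qquad \kappa\|\Delta\|^2\le2L .
\end{equation}
The increment is $H=\Delta_t-\Delta=U+V+N-\theta'/T$, where
\[
U=\sum_{i\in G_t}w_i(1-h_i)X_i,\qquad V=8\sum_{\text{genuine}}w_{ij}X_i,
\]
and $N$ is the weighted sum of the randomizers' noise. Sums marked ``genuine'' or ``dummy'' run over the pairs $(i,j)$ for which user $i$ sent such a report, with label $j$, in this round. Since $1+x\le e^x$,
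\begin{equation}\label{eq:exp}
(\Psi_t/\Psi_{t-1})^L\le\exp\Big(\kappa\ip\Delta H+2\kappa\big(\|U\|^2+\|V\|^2+\|N\|^2+\|\theta'\|^2/T^2\big)\Big).
\end{equation}

\emph{Deterministic bounds.} We have $\|U\|\le2/T$, $\|\theta'\|\le2$ and $1/T\le\eta\alpha^2$. By \eqref{eq:kappa},
\[
-\frac\kappa T\ip\Delta{\theta'}+2\kappa\Big(\|U\|^2+\frac{\|\theta'\|^2}{T^2}\Big)\le-\frac\kappa T\ip\Delta\theta+\frac{CL}T .
\]
Let $W_j\le1/T$ be the total weight of the genuine reports with label $j$. Since $\tau_j\ge4^j\alpha^2$, Cauchy--Schwarz gives
\[
\|V\|^2\le64\Big(\sum_j\frac{W_j}{\tau_j}\Big)\Big(\sum_jW_j\tau_j\Big)\le C\eta\sum_{\text{genuine}}w_{ij}\tau_j .
\]

\emph{Privacy noise.} Condition also on this round's data and labels. By Lemmas~\ref{lem:rand} and~\ref{lem:param}(c), $N$ has a variance proxy $\sigma^2$ with
\[
6d\sigma^2\le\frac{C\eta\alpha^2}T+C\eta\sum_{\text{genuine}}w_{ij}\tau_j+\sum_{\text{dummy}}D_{ij},
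\qquad\text{where}\quad D_{ij}=\frac{Cdw_{ij}^2}{\lambda_{ij}}\le C\eta w_{ij}\tau_j .
\]
As $\sum_j\tau_j\le4/3$, we always have $d\sigma^2\le C\eta/T\le C\eta^2\alpha^2$. Together with $L\le d$, this gives $\kappa\sigma^2\le C\eta^2\le1/16$. By Cauchy--Schwarz, Fact~\ref{f:subg}(a) and \eqref{eq:kappa},
\[
\E\,e^{\kappa\ip\Delta N+2\kappa\|N\|^2}\le\exp\big(\kappa^2\|\Delta\|^2\sigma^2+4\kappa d\sigma^2\big)\le e^{6\kappa d\sigma^2}.
\]
Choose $\eta$ so small that the two multiples of $\kappa\sum_{\text{genuine}}w_{ij}\tau_j$ obtained above have total coefficient at most $1$. Put $y_i=\ip\Delta{X_i}$. Then \eqref{eq:exp} yields
\begin{equation}\label{eq:Xi}
\E(\Psi_t/\Psi_{t-1})^L\le\exp\Big(\frac{CL}T-\frac\kappa T\ip\Delta\theta\Big)\,\E e^{\kappa\Xi},
\end{equation}
where
\[
\Xi=\sum_{i\in G_t}w_i(1-h_i)y_i+\sum_{\text{genuine}}w_{ij}(8y_i+\tau_j)+\sum_{\text{dummy}}D_{ij}.
\]

\emph{Data and labels.} The users contribute independently to $\Xi$, and each has at most one label. For the fresh point $X$, let $y=\ip\Delta X$ and $z=\ip{u_{t-1}}X$, and let $h$ be $z/\tau_0$ clipped to $[-1,1]$. Applying $\log x\le x-1$ to each user's factor gives
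\begin{align*}
\log\E e^{\kappa\Xi}\le{}&\sum_{i\in G_t}\E\big[e^{\kappa w_i(1-h)y}-1\big]
+\frac12\sum_j\sum_{i\in G_{t,j}}\E\Big[\ind{z\in A_j}\big(e^{\kappa w_{ij}(8y+\tau_j)}-1\big)\Big]\\
&+\frac12\sum_j\sum_{i\in G_{t,j}}\pi_{ij}\big(e^{\kappa D_{ij}}-1\big).
\end{align*}
Let $a=\kappa\max_{i\in G_t}w_i$ and $a_j=\kappa\max_{i\in G_{t,j}}w_{ij}$. By \eqref{eq:kappa} and Lemma~\ref{lem:param}(b), these satisfy the hypotheses of Lemma~\ref{lem:scalar}.

In particular $\kappa D_{ij}\le C\eta^2\le1$. By Lemma~\ref{lem:param}(a) and (c), the third sum is therefore at most
\[
C\kappa\alpha^2\sum_j\sum_{i\in G_{t,j}}w_{ij}e^{-I_{ij}/2}\le\frac{CL}T\Big(1+\sum_{k\ge1}e^{-2\cdot4^k}\Big)\le\frac{CL}T .
\]
In the first two sums, write $e^{\kappa wx}-1=\kappa wF_{\kappa w}(x)$ and increase the subscript to $a$ or $a_j$. The weights of each group sum to $1/T$. So Lemma~\ref{lem:scalar} bounds these two sums together by
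\[
\frac\kappa T\,\E\big[y+C\rho(y-z)\big]\le\frac\kappa T\ip\Delta\theta+\frac{CL}T .
\]
The last step uses $y-z=\frac{t-1}T\ip vX$, Lemma~\ref{lem:pilot} and \eqref{eq:kappa}. On substituting into \eqref{eq:Xi}, the terms in $\ip\Delta\theta$ cancel.
\end{proof}

Iterating Lemma~\ref{lem:step} gives $\E\Psi_T^L\le(e^C\alpha^2)^L$. By Markov's inequality, $\Psi_T\le e^{C+2}\alpha^2$ except with probability $e^{-2L}\le\beta/2$. Adding the failure probability of Lemma~\ref{lem:pilot}, we find that with probability at least $1-\beta$,
\[
\|\hat\theta-\theta\|\le\|\Delta_T\|+\|\theta'-\theta\|\le C\alpha=CK\sqrt R .
\]
Since $K$ is an absolute constant, Theorem~\ref{thm:upper} follows.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We bound $\Mfull$ below by each term of \eqref{eq:R}, truncated at $1$, in turn.

\paragraph{The term $L/B$.}
Let $\delta^2=\min\{1/4,\,L/(32B)\}$. Fix a unit vector $x_0$, and let $P_\pm$ be the laws on $\{\pm x_0\}$ with means $\pm\delta x_0$. In the notation of Fact~\ref{f:rect},
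\[
\left|\frac{q_i(P_+,\omega)}{q_i(P_-,\omega)}-1\right|=\frac{\delta\,|q_i(x_0,\omega)-q_i(-x_0,\omega)|}{q_i(P_-,\omega)}\le\delta\min\{e^{\eps_i}-1,4\}\le4\delta\sqrt{b_i}.
\]
Let $Q_\pm$ be the transcript laws under $P_\pm$. Let $Q^{(i)}$ be the law when user $i$ draws from $P_-$ and the others draw from $P_+$. By the factorization,
\[
\KL(Q_+\|Q_-)=\sum_i\KL(Q_+\|Q^{(i)})\le\sum_i\chi^2(Q_+\|Q^{(i)})\le16\delta^2B\le L/2 .
\]
By Fact~\ref{f:bh}, every test errs with probability at least $e^{-L/2}/4>\beta$ under one of the two laws. Hence $\Mfull\ge\delta^2$.

\paragraph{The hard family.}
Fix $p\in(0,1]$, and let $k=\min\{n,\lfloor L/p\rfloor\}$. For $\mu\in[-\frac12,\frac12]^d$, let $\Pi_\mu$ be the product law on $\{\pm1/\sqrt d\}^d$ with mean $\mu/\sqrt d$. Define
\[
P_\mu=\Big(1-\frac p4\Big)\delta_0+\frac p4\,\Pi_\mu,\qquad\text{so that}\qquad\theta(P_\mu)=\frac{p\,\mu}{4\sqrt d}.
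\]
The event $\mathcal E=\{X_1=\dots=X_k=0\}$ has probability $(1-p/4)^k\ge e^{-L/3}$ for every $\mu$.

\begin{lemma}\label{lem:fisher}
Conditionally on $\mathcal E$, the Fisher information of the transcript about $\mu$ has trace at most $F=6p\sum_{i>k}I_i(p)$.
\end{lemma}

\begin{proof}
Give each user $i>k$ a separate parameter $\mu^{(i)}$. The transcript density is then $\prod_{i\le k}q_i(0,\omega)\prod_{i>k}q_i(P_{\mu^{(i)}},\omega)$. It is a polynomial in the parameters, and it integrates to $1$. When all parameters equal $\mu$, the score is the sum of the vectors $\nabla\log q_i(P_\mu,\omega)$. Differentiating the integral once in $\mu^{(i)}$ and once in $\mu^{(i')}$, for $i\ne i'$, shows that these vectors are orthogonal in $L^2$. So it suffices to bound the second moment of each.

Fix $i>k$ and $\omega$, and write $\eps=\eps_i$. Let $f(x)$ be the transcript density at $\omega$ given $\mathcal E$ and $X_i=x$. Let $f_{\min}$ be its minimum over the origin and the hypercube, so that $f\le e^\eps f_{\min}$. Put $\bar f=\E_{\Pi_\mu}f$, which integrates to $1$ over $\omega$.

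The score $\psi$ of $\Pi_\mu$ has independent coordinates $(\sqrt d\,x_l-\mu_l)/(1-\mu_l^2)$. Each has variance at most $4/3$, absolute value at most $2$, and range at most $8/3$. So $\psi$ has variance proxy $2$, by Hoeffding's lemma. The second moment of user $i$'s score is the integral over $\omega$ of
\[
\Phi=\frac{(p/4)^2\,\|\E_{\Pi_\mu}[f\psi]\|^2}{(1-p/4)f(0)+(p/4)\bar f}.
\]
We show that $\Phi\le6pI_i(p)\bar f$, which proves the lemma.

\emph{Case $\eps\le1$.} We have $\|\E_{\Pi_\mu}[f\psi]\|^2\le\frac43\operatorname{Var}_{\Pi_\mu}f\le\frac13(e^\eps-1)^2f_{\min}^2\le\eps^2f_{\min}^2$. The denominator of $\Phi$ is at least $f_{\min}$. So $\Phi\le p^2\eps^2\bar f\le2pI_i(p)\bar f$.

\emph{Case $\eps>1$.} Since $\|\psi\|^2\le4d$, we have $\Phi\le pd\bar f$. Next let $\chi=e^\eps f_{\min}/\bar f\ge1$ and $\varphi=pe^\eps$. The law with density $f/\bar f$ relative to $\Pi_\mu$ has divergence at most $\log\chi$ from $\Pi_\mu$. By Fact~\ref{f:subg}(b), $\|\E_{\Pi_\mu}[f\psi]\|^2\le4\bar f^2\log\chi$. The denominator of $\Phi$ is at least $\bar f(\chi e^{-\eps}+p)/4$. Hence
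\[
\Phi\le p\bar f\,\frac{\varphi\log\chi}{\chi+\varphi}\le2p\bar f\log(1+\varphi)\le6p\bar f\log(1+p\Gamma_i).
\]
The middle step uses $\log\chi\le\log(1+\varphi)+\chi/(1+\varphi)$ and $\varphi/(1+\varphi)\le\log(1+\varphi)$. The last uses $e^\eps\le3\Gamma_i$.
\end{proof}

\paragraph{From information to quantiles.}
Let $s^2=\min\{1/4,d/F\}$. Given an estimator $\hat\theta$, let $\hat\mu$ be the projection of $4\sqrt d\,\hat\theta/p$ onto $[-s,s]^d$. Under the prior of Fact~\ref{f:vt},
\[
\E\big[\|\hat\mu-\mu\|^2\mid\mathcal E\big]\ge\frac{ds^2}{1+\pi^2}\ge\frac{ds^2}{11}.
\]
Always $\|\hat\mu-\mu\|^2\le4ds^2$. So $\|\hat\mu-\mu\|^2>ds^2/22$ with conditional probability at least $1/88$. Therefore, for some $\mu$,
\[
\Pr_{P_\mu}\left[\|\hat\theta-\theta\|^2>\frac{p^2s^2}{352}\right]\ge\frac{e^{-L/3}}{88}>\beta,
\]
where we used $\beta^{-2/3}\ge100$. Thus $\Mfull\ge c\min\{p^2,\ pd/\sum_{i>L/p}I_i(p)\}$. Taking the supremum over $p$ completes the proof.\qed

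\section{Missing Proofs from Section~\ref{sec:non}}\label{app:non}

\subsection{Proof of Proposition~\ref{prop:nogain}}

Let $\Lambda=\sum_iI_i(1)$. Theorem~\ref{thm:lower}, with $p=1$ in \eqref{eq:R}, gives $\Mfull\ge c\min\{1,\,d/\Lambda+L/B\}$. Apply Lemma~\ref{lem:avg} with $a_i=I_i(1)/\Lambda$. Using $I_i(1)\le2\lambda(\eps_i)$ and $b_i\le\lambda(\eps_i)$, we get
\[
\Mnon\le\frac{Cd}\Lambda+CL\sum_i\frac{a_i^2}{b_i}.
\]
Also $\Mnon\le1$. Since $I_i(1)\le2db_i$, the sum is always at most $2d/\Lambda$. This proves the first claim. If the budgets are all equal or all at most $1$, then $a_i\asymp b_i/B$, and the sum is at most $C/B$. This proves the second.\qed

\subsection{Proof of Theorem~\ref{thm:sep}}

\paragraph{Interactive protocols.}
Here $L=m^2$ and $B=m^3+m^5$, so $1/(2d)\le L/B\le1/d$. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, it suffices to show that the minimum in \eqref{eq:R} is at most $4/d$ for every $p$.
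\begin{itemize}
\item If $p\le d^{-1/2}$, then $p^2\le1/d$.
\item If $d^{-1/2}<p\le2/m$, then $L/p\le m^5/2$. At least $m^5/2$ users have $i>L/p$, and each has $I_i(p)\ge\log(1+\sqrt d/3)\ge1$. The fraction is at most $4d/m^6=4/d$.
\item If $p>2/m$, then $L/p<d/2$. At least $d/2$ users with budget $d$ have $i>L/p$, and each has $I_i(p)\ge d+\log(p/3)\ge d/2$. The fraction is at most $4/d$.
\end{itemize}

\paragraph{Non-interactive protocols.}
Let $\eps=\log d$, $q=1/(4m)$ and $s^2=1/(4\eps)$. Draw $\nu$ uniformly from $\{\pm1\}^d$, and let the data follow
\[
P_\nu=(1-q)\,\Pi_0+q\,\Pi_{s\nu},\qquad\text{so that}\qquad\theta(P_\nu)=\frac{qs\,\nu}{\sqrt d}.
\]
With probability $(1-q)^d\ge e^{-L/3}$, all users with budget $d$ draw from the component $\Pi_0$. Condition on this event, which is independent of $\nu$, and on the public coins. The messages are then independent given $\nu$, and those of the first $d$ users do not depend on $\nu$.

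Consider any other user. Let $Q_0$ and $Q_\nu$ be the laws of their message under $\Pi_0$ and $P_\nu$. For $x\in\{\pm1\}^d$, let $f_\omega(x)$ be the density of the message on input $x/\sqrt d$, relative to $Q_0$ and evaluated at $\omega$. For almost every $\omega$, the function $f_\omega$ has uniform mean $1$ and takes values in $[0,e^\eps]$. By Fact~\ref{f:hyp},
\[
\|T_sf_\omega\|_{L^2}^2\le\big(\E_xf_\omega(x)^{1+s^2}\big)^{2/(1+s^2)}\le e^{2\eps s^2}=\sqrt e .
\]
The density of $Q_\nu$ relative to $Q_0$ is $1+q\,(T_sf_\omega(\nu)-1)$. So the mutual information between $\nu$ and this message is at most
\[
\E_\nu\,\chi^2(Q_\nu\|Q_0)=q^2\,\E_{\omega\sim Q_0}\big[\|T_sf_\omega\|_{L^2}^2-1\big]\le q^2(\sqrt e-1).
\]
By conditional independence, the whole transcript has mutual information at most $m^5q^2(\sqrt e-1)\le d/24$ with $\nu$.

Let $\hat\nu$ be the sign vector of $\hat\theta$. Since $d\ge64$, Fact~\ref{f:fano} shows that $\hat\nu$ is wrong in more than $d/4$ coordinates with conditional probability at least $1/2$. In that case
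\[
\|\hat\theta-\theta\|^2>\frac{q^2s^2}4=\frac1{256\,m^2\log d}.
\]
For some $\nu$, this event has probability at least $e^{-L/3}/2>\beta$. As $m^2=d^{2/3}$, the theorem follows.\qed

\end{document}
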